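# When Does a Belief over Permutations Factor? Sharp Thresholds for Identity Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Factoring a distribution over permutations into independent cliques makes inference much cheaper, provided that the cliques are small. We determine how large they are for the exact posterior of an identity management problem in which $n$ objects mix in random pairs, each about $\beta$ times per observation. There are two sharp thresholds. The current belief acquires a clique of linear size at $\beta=j_0^2/4\approx1.446$, where $j_0$ is the first zero of the Bessel function $J_0$. Later observations break this clique up until $\beta$ reaches $(e/2)\log_2 n$. Below that rate, beliefs about the past eventually factor into cliques of size at most two. Above it, cliques of linear size survive all future observations. For every constant $\beta$, we also show that with high probability the first-order marginals identify the cliques exactly, and that low-order Fourier coefficients of the posterior can be computed exactly in polynomial time.

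## 1 Introduction

In identity management, a tracker maintains a belief over the $n!$ assignments of $n$ identities to $n$ tracks. Fourier methods keep only the low-frequency part of this belief (Huang et al., 2007; Kondor et al., 2007). To handle larger problems, Huang et al. (2009) store it as a product of independent *cliques*, which they join when tracks mix and try to split after observations. In their experiments, the cliques shrink as observations become more frequent. Their approach raises two questions about the belief itself:

- How often must objects be observed for the true posterior to factor into small cliques?
- Splits are detected from first-order marginals, although this test is not sufficient for independence. Does it give the wrong answer on the posteriors that arise in tracking?

We answer both questions for uniformly random mixing. The main contributions of this paper are:

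- We locate the sharp threshold at which the posterior acquires a giant clique, and find the size of that clique and the time needed for later observations to dissolve it (Theorem 10).
- We find a second sharp threshold, at $(e/2)\log_2n$ mixing events per observation of each object. Here the largest clique that remains in hindsight jumps from size at most two to linear size (Theorem 11).
- We prove that, at any constant mixing rate, the first-order test is exact with high probability (Theorem 3).
- We give an exact inference algorithm for any constant mixing rate, including rates at which there is a giant clique (Theorem 9).

We know of no earlier theorem on the cliques of a tracking posterior. Thresholds and posteriors have been analyzed for planted matchings with noisy weights or features (Moharrami et al., 2021; Fan et al., 2026; Wang and Hu, 2026). Transitions driven by an observation rate also occur in the learning of conserved charges (Barratt et al., 2022). Mironov (2026) finds the mixing time of fair random swaps on a known random schedule, without observations. We credit borrowed techniques where they are used.

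## 2 Beliefs in identity management

Let $\sigma_s\in S_n$ map each identity to its track at time $s\ge0$.

**Definition 1.** Fix $\theta\in(0,1)$. In the *random mixing model* with rate $\beta$, the permutation $\sigma_0$ is known, and two kinds of events arrive as independent Poisson processes. Each pair of tracks has *mixing events* at rate $\beta/n$, at each of which it exchanges identities with probability $\theta$, independently. Each track is *observed* at rate 1, which reveals its identity.

The *record* lists the time and tracks of every event and the result of every observation. The *history*, which says which mixing events were exchanges, is hidden. For $s\le t$, let $h_{s|t}$ be the law of $\sigma_s$ given the record up to time $t$.

For a distribution $h$ on $S_n$, the sets $X$ for which $\sigma_X$ and $\sigma_{\bar X}$ are independent are closed under complement and intersection. So are the sets $X$ whose image $\sigma(X)$ is constant on the support of $h$.

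**Definition 2.** The *cliques* of $h$ are the minimal nonempty sets of the first kind. The *blocks* of $h$ are the minimal nonempty sets of the second kind. We write $K(s,t)$ for the size of the largest clique of $h_{s|t}$.

The cliques give the finest factorization of $h$. The blocks give the finest block diagonal form of its matrix of first-order marginals.

Throughout, $n\to\infty$ and times may depend on $n$. We write "whp" for "with probability tending to one" and $O_P$ for a bound that holds in probability. Logarithms without a base are natural.

## 3 First-order independence in a tracking posterior

By Lemma 2 of Huang et al. (2009), every clique is a union of blocks. Their example shows that it need not be a single block, and the same failure can occur in tracking.

Start from the identity on six tracks and mix the pairs
$$(5,1),\ (6,2),\ (5,2),\ (6,1),\qquad (5,3),\ (6,4),\ (5,4),\ (6,3)$$
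in this order. Suppose that identities 5 and 6 are then seen on their own tracks. Neither can be left behind on track 1 or 2, which forces all or none of the first four events to be exchanges. Together those exchanges give $(1\,2)(5\,6)$. Likewise, the last four give $(3\,4)(5\,6)$ or nothing. The posterior is therefore supported on the identity and $(1\,2)(3\,4)$. It has blocks $\{1,2\}$ and $\{3,4\}$ inside one clique.

Under random mixing, such hidden dependence is absent from the entire posterior.

**Theorem 3.** *Fix $\beta>0$ and $\ell\ge0$, and let $t\ge\ell$. Whp the cliques of $h_{t-\ell|t}$ are exactly its blocks.*

The next two sections develop the structure behind this result. Proofs not given there are in the appendix.

## 4 The segment graph

For the analysis, we label each event by the true identities involved. An event picks a uniform track or pair of tracks independently of the past, so relabelling does not change its law. Thus identities are observed at rate 1 and pairs of identities mix at rate $\beta/n$, all independently, whatever the value of $\theta$.

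**Definition 4.** The observations of an identity cut its time axis into *segments*. The *segment graph* has a vertex for each segment and a time-stamped edge, called a *meeting*, for each mixing event.

We write $|v|$ for the length of segment $v$. Exactly $n$ segments are alive at any time, and we identify them with the $n$ identities. Given the segments, each pair meets at rate $\beta/n$ while both are alive. Relative to a horizon $t$, we ignore later meetings, and call a segment *closed* if it has ended and *open* if it is alive at $t$.

**Tokens.** Place on each segment a token of the same name. Given a set $F$ of meetings, go through $F$ in time order, exchanging the tokens on the endpoints of each meeting. Let $\pi_{F,s}(v)$ be the location of token $v$ at time $s$, and let $\pi_F(v)$ be its final location. Call $F$ *consistent* if $\pi_F$ fixes every closed segment. Let $G_s$ be the graph of meetings up to time $s$ that belong to some consistent set.

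We encode a history by the set $F$ of meetings at which it differs from the truth. Let $p_e\in\{\theta,1-\theta\}$ be the prior probability of the true outcome at meeting $e$.

**Lemma 5.** *The posterior on histories is supported on the consistent sets, with weights proportional to $\prod_{e\in F}(1-p_e)/p_e$, and $h_{s|t}$ is the law of $\sigma_s\pi_{F,s}$. Moreover:*

*(a) for consistent $F$, the permutation $\pi_{F,s}$ maps each block of $h_{s|t}$ to itself;*

*(b) the restrictions of $F$ to the components of $G_t$ are independent under the posterior.*

*Proof.* Let $\sigma'_s$ be the assignment under the history $F$. The permutation $\sigma_s^{-1}\sigma'_s$ is unchanged at a mixing event outside $F$. At an event in $F$, it is multiplied on the left by the transposition of the two true identities. An observation of identity $i$ agrees with $F$ exactly when this permutation fixes $i$, that is, when the segment that ends holds its own token. This gives the support, and Bayes' rule gives the weights.

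Part (a) holds because the empty set is consistent. Part (b) holds because the weights are multiplicative and a set is consistent exactly when each of its connected components is. ∎

## 5 Probabilistic independence at a constant mixing rate

In this section $\beta$ is fixed. We show that the observations determine the paths of almost all closed segments, so that nearly all remaining uncertainty comes from meetings between open segments.

### 5.1 Peeling and exact inference

**Peel.** In the record, a closed segment appears as two consecutive sightings of one identity, where time 0 counts as a sighting. A *route* leads forward in time from the first sighting to the second. It follows tracks, may change track at a mixing event, and passes no other observation. A route is *available* if it shares no stretch of track with a route already fixed. The following procedure is modelled on peeling decoders for erasure codes (Luby et al., 2001).

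**Algorithm 1:** The *Peel* algorithm.

```
PEEL
mark every closed segment as unresolved;
while some unresolved segment v has exactly one available route do
    fix that route and mark v as resolved;
return the fixed routes and the set U of unresolved segments;
```

Routes can be counted by dynamic programming, so Peel takes time polynomial in $n$ and the size of the record.

A *loop* with *base* $v$ is a nonempty walk in the segment graph that starts at $v$, uses meetings of increasing times, and stops on first returning to $v$. It is *active* if $v\in U$ and all its vertices are open or in $U$.

**Lemma 6.** *Peel fixes only true routes. Every $v\in U$ is the base of an active loop. If a consistent set $F$ touches a closed segment $v$, then $v\in U$, and the walk of token $v$ under $F$ is a concatenation of edge-disjoint active loops.*

*Proof.* A route passes from one true segment to another only at a meeting. So routes for $v$ correspond bijectively to time-increasing walks from $v$ to $v$, with the true route corresponding to the empty walk. By induction only true routes are fixed, and a route is available exactly when its walk avoids resolved segments. This gives the first two claims.

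If Peel resolved some closed segment touched by $F$, consider the first one. The walk of its token under $F$ would have been a second available route, a contradiction. The last claim follows. ∎

Call a segment *recent* if it is alive at some time in $[t-\log^2n,t]$. A *double edge* is a pair of meetings with the same endpoints, and counts as a simple cycle.

**Proposition 7.** *Whp every active loop $C$ that contains a recent segment has the following properties.*

*(a) It is a simple cycle.*

*(b) Every active loop that shares a vertex with $C$, or is joined to $C$ by a meeting, has the same edges as $C$.*

*(c) Either its base is its only closed vertex, or it is a double edge between two closed segments.*

**The posterior.** Let $C_1,\dots,C_r$ be the active loops that contain an open segment, and let $v_1,\dots,v_r$ be their bases. Let $V$ consist of these bases and all open segments. For $\xi\subseteq\{1,\dots,r\}$, put $C_\xi=\bigcup_{j\in\xi}C_j$. A meeting inside $V$ and not in $C_\xi$ is *blocked* for $\xi$ if, when the tokens move under $C_\xi$, one of its endpoints holds a closed token at the time of the meeting. Otherwise it is *free*.

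**Proposition 8.** *Whp the following hold.*

*(a) $V$ is a union of components of $G_t$. Every other recent segment lies in a component with at most two vertices.*

*(b) A posterior sample of $F$ on $V$ is obtained by drawing $\xi$ with probability proportional to*
$$W(\xi)=\prod_{e\in C_\xi}(1-p_e)\prod_{e\text{ blocked}}p_e ,$$
*and adding each free meeting $e$ to $C_\xi$ independently with probability $1-p_e$. The events $\{j\in\xi\}$ are independent.*

*In addition, the total number $Z$ of meetings at $v_1,\dots,v_r$ is $O_P(1)$, and hence so is $r$.*

Conditioning is the step at which bandlimited filters lose accuracy (Huang et al., 2007). Proposition 8 lets us replace it by the deletion of mixing events.

**Theorem 9.** *Fix $\beta>0$. There is an algorithm, polynomial in $n$ and the size of the record, that whp writes $h_{t|t}$ exactly as a mixture of $O_P(1)$ distributions, each a fixed permutation times a product of independent random swaps. That is, it finds weights $q_\xi$, permutations $\sigma^\xi$ and transpositions $\tau_{\xi,i}$ such that, for every irreducible $\rho_\lambda$,*
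$$\big[\widehat{h_{t|t}}\big]_\lambda=\sum_\xi q_\xi\,\rho_\lambda(\sigma^\xi)\prod_i\Big((1-\theta)I+\theta\rho_\lambda(\tau_{\xi,i})\Big),\tag{5.1}$$
*where later swaps stand to the left. In particular, whp all marginals of any fixed order are computed exactly in polynomial time.*

### 5.2 The giant clique

Let $j_0\approx2.4048$ be the first positive zero of $J_0$, and put $\beta_c=j_0^2/4\approx1.4458$. For a lag $\ell\ge0$, define
$$T\varphi(x)=\beta e^{-\ell}\int_0^\infty\min(x,y)\,\varphi(y)\,e^{-y}\,dy .$$

**Theorem 10.** *Fix $\beta>0$ and $\ell\ge0$, and let $t\to\infty$. Then, in probability,*
$$\frac{K(t-\ell,t)}{n}\ \longrightarrow\ e^{-\ell}\int_0^\infty\varphi(x)e^{-x}\,dx,$$
*where $\varphi$ is the largest solution of $\varphi=1-e^{-T\varphi}$. The limit is positive if and only if $\beta e^{-\ell}>\beta_c$. If $\beta e^{-\ell}<\beta_c$, then $K(t-\ell,t)=O_P(\log n)$.*

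Thus, for $\beta>\beta_c$, every exact factorization of the current belief has a factor of linear size. That factor dissolves after a lag of $\log(\beta/\beta_c)$.

The proof reduces the cliques to the components of a random graph with kernel proportional to $\min(x,y)$. Graphs of this kind and their thresholds were studied by Bollobás et al. (2007, Section 16) and Britton et al. (2011). The new step is the reduction.

## 6 Independence in hindsight

We now let $\beta$ grow with $n$, and ask whether waiting always dissolves the giant clique. Per track and unit time, mixing creates about $\beta/2$ binary choices, while an observation reveals at most $\log_2n$ bits. This suggests a threshold at $2\log_2n$. The true constant is $e/2\approx1.359$.

**Theorem 11.** *Fix $\varepsilon\in(0,1)$. Let $s_0\ge0$ be arbitrary, and let $I=[s_0,s_0+5/\varepsilon]$.*

*(a) If $\beta\le(1-\varepsilon)\frac e2\log_2n$, then whp*
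$$K(s,t)\le2\qquad\text{for all }s\in I\text{ and all }t\ge s_0+\log^3n .$$

*(b) There is $\eta=\eta(\varepsilon)>0$ such that, if $\beta\ge(1+\varepsilon)\frac e2\log_2n$, then whp some $s\in I$ satisfies*
$$K(s,t)\ge\eta n\qquad\text{for all }t\ge s .$$

The naive count fails because observations are unevenly spaced. Consider only the segments longer than $\tau$. At a typical time they occupy a fraction $(1+\tau)e^{-\tau}$ of the tracks. Per track and unit time, they have $\frac\beta2(1+\tau)^2e^{-2\tau}$ meetings among themselves, and their observations supply at most $e^{-\tau}\log_2n$ bits. The choices outnumber the bits when
$$\beta>\frac{2e^\tau}{(1+\tau)^2}\log_2n .$$
The right side is smallest at $\tau=1$, where it equals $(e/2)\log_2n$. Part (b) turns this surplus of choices into a giant clique. Part (a) shows that below this rate no other family of segments sustains any ambiguity, except for isolated pairs that meet twice.

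## 7 Conclusion

Under random mixing, a tracking posterior passes through three regimes. For $\beta<j_0^2/4$, it factors into small cliques immediately. From there up to $(e/2)\log_2n$, it does so only in hindsight. Beyond that rate, it retains giant cliques forever. At constant rates, first-order marginals find the cliques, and exact inference remains tractable even when one clique is giant.

Our results concern exact independence, which is why the thresholds do not depend on $\theta$. We have not treated approximate independence, noisy observations or spatial mixing. We also do not know whether the factorization in Theorem 11(a) can be found in polynomial time all the way to the threshold, or whether Theorem 11(b) holds at every prescribed large time $s$.

## References

F. Barratt, U. Agrawal, A. C. Potter, S. Gopalakrishnan, and R. Vasseur. Transitions in the learnability of global charges from local measurements. *Phys. Rev. Lett.*, 129, 2022.

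N. Berestycki. Emergence of giant cycles and slowdown transition in random transpositions and $k$-cycles. *Electron. J. Probab.*, 16, 2011.

N. Berestycki and R. Durrett. A phase transition in the random transposition random walk. *Probab. Theory Related Fields*, 136, 2006.

B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31, 2007.

T. Britton, M. Lindholm, and T. Turova. A dynamic network in a dynamic population: asymptotic properties. arXiv:1104.0148, 2011.

Z. Fan, T. L. H. Wee, and K. Y. Yang. Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.

J. Huang, C. Guestrin, and L. Guibas. Efficient inference for distributions on permutations. In *NIPS*, 2007.

J. Huang, C. Guestrin, X. Jiang, and L. Guibas. Exploiting probabilistic independence for permutations. In *AISTATS*, 2009.

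R. Kondor, A. Howard, and T. Jebara. Multi-object tracking with representations of the symmetric group. In *AISTATS*, 2007.

M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman. Efficient erasure correcting codes. *IEEE Trans. Inform. Theory*, 47, 2001.

I. Mironov. Mixing time of the random-pair Monte shuffle. arXiv:2611.03959, 2026.

M. Moharrami, C. Moore, and J. Xu. The planted matching problem: phase transitions and exact results. *Ann. Appl. Probab.*, 31, 2021.

R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

## Appendix: Proofs

Put $D=2\log n$ and $N=n\log^5n$. All time intervals are intersected with $[0,\infty)$.

### A.1 Segment lengths

**Lemma 12.** *Let $J$ be a deterministic interval of length at most $\log^4n$. Whp:*

*(a) at most $N$ segments intersect $J$, and each has length at most $D$;*

*(b) every set $A$ of these segments, with $a(u)$ members alive at time $u$, satisfies*
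$$\frac1n\int_Ja(u)^2\,du\le\frac4e|A|+2n^{2/3}|J| .$$

*Proof.* The lengths of the $n$ segments alive at a fixed time are independent. Each is stochastically at most a sum of two unit exponentials, so it exceeds $x$ with probability at most $(1+x)e^{-x}$. Segments born in $J$ have unit exponential lengths, and their expected number is $n|J|$. Markov's inequality gives (a).

Apply the Dvoretzky–Kiefer–Wolfowitz inequality on a grid of mesh $1/n$ in $J$. Whp at most $\log^2n$ observations fall between consecutive grid points. Hence whp, for all $u\in J$ and $x>0$, the fraction of segments alive at $u$ that are longer than $x$ is at most $(1+x)e^{-x}+n^{-1/3}$. Integrating against $\tau x^{-2}dx$ over $x>\tau$ gives, for every $\tau>0$,
$$\frac1n\sum_{v\text{ alive at }u}\Big(1-\frac\tau{|v|}\Big)_+\le e^{-\tau}+n^{-1/3}.$$

Let $y(u)=\frac1n\sum1/|v|$, where the sum is over members of $A$ alive at $u$. Then $\int_Jy\le|A|/n$. Since $1\le\tau/|v|+(1-\tau/|v|)_+$, we have
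$$a(u)/n\le\tau y+e^{-\tau}+n^{-1/3}.$$
If $0<y<1$, take $\tau=\log(1/y)$. The maximum of $\sqrt y\log(e/y)$ is $2/\sqrt e$, so
$$a(u)/n\le2\sqrt{y/e}+n^{-1/3}.$$
This bound is trivial when $y=0$ or $y\ge1$. As $a(u)\le n$, it implies $(a(u)/n)^2\le4y/e+2n^{-1/3}$. Integrating proves (b). ∎

### A.2 Proof of Proposition 7

Take $J=[t-\log^3n,t]$ and assume Lemma 12(a). Let $n_O(u)$ be the number of open segments alive at time $u$. The integral of $n_O$ is the total age of the open segments, so whp
$$\frac\beta n\int_0^tn_O(u)\,du\le2\beta .\tag{A.1}$$

**Loops are rare and short.** Given the segments, the expected number of loops with base $v$ and $m$ edges is at most $(\beta|v|)^m/(n\,m!)$. So whp no loop whose base intersects $J$ has more than $\log^2n$ edges.

Put $c=1/(2\beta+2)$. The probability that $v$ is the base of a loop is at most
$$\min(1,e^{\beta|v|}/n)\le n^{-c}e^{|v|/2}.$$
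The sum of $e^{|v|/2}$ over segments intersecting $J$ has mean $O(n\log^3n)$. Hence whp at most $n^{1-2c/3}$ of them are bases of loops.

**A witness.** Suppose that (a) or (b) fails. Then there is a connected graph $H_0$ that contains a recent segment and has more edges than vertices, and that consists of one or two active loops and at most one meeting joining them.

Obtain $H_{i+1}$ from $H_i$ by adding an active loop at each closed vertex that is not yet the base of a chosen loop. Lemma 6 makes this possible. Each step reaches at most $D$ further into the past, so the first $O(\log n)$ steps stay inside $J$. Let $a_i\geq 1$ be the number of closed vertices of $H_i$. Then $a_{i+1}\le2a_i$ for some $i\le\log_2N$. Put $H=H_{i+1}$, and let $x\ge1$ be its number of edges minus its number of vertices.

The graph $H$ contains loops at $a_i$ distinct bases. A meeting can be the last edge of loops at no more than two bases, and loops with distinct last edges are linearly independent over $\mathbb F_2$. The cycle space of $H$ has dimension $x+1$, so $x+1\ge a_i/2$. Thus $H$ has at most $8x$ closed vertices. It has minimum degree at least two, and so has at most $2x$ vertices of degree at least three. It consists of at most $a_i+1$ loops and one meeting, so $x\le n^{1-c/2}$.

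Mark the vertices that are closed or have degree at least three. There are $k\le10x$ of them, and $H$ decomposes into $k+x$ edge-disjoint paths between marked vertices, possibly with equal ends. The interior vertices are open and have degree two, so a loop that enters such a path traverses all of it. Each path is therefore increasing in time in one direction.

**Counting witnesses.** Condition on segments satisfying Lemma 12(a) and (A.1). The expected number of increasing paths in $J$ with given ends and open interior is at most
$$\sum_{m\ge1}\frac{(2\beta)^{m-1}}{(m-1)!}\cdot\frac{\beta|J|}n=\frac{\beta|J|e^{2\beta}}n=:q .$$
For a Poisson process, the expected number of edge-disjoint tuples of paths is at most the product of the individual expectations. So the expected number of witnesses with parameters $k,x$ is at most
$$\frac{N^k}{k!}\cdot\frac{(k^2q)^{k+x}}{(k+x)!}\le(e^2Nq)^k(ekq)^x\le\Big(\frac{x\log^{O(1)}n}n\Big)^x .$$
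The sum over $k\le10x$ and $1\le x\le n^{1-c/2}$ tends to zero. This proves (a) and (b).

For (c), let $C$ have base $v$ and another closed vertex $w$. By (b), an active loop with base $w$ has the same edges as $C$. The earliest and latest edges of $C$ then both join $v$ to $w$, so by (a) it is a double edge. ∎

### A.3 Proof of Proposition 8

We work on the events of Section A.2. By Lemma 12(a), the members of $V$ and their neighbours are recent.

Let a consistent set $F$ touch a recent segment $w\notin V$. By Lemma 6 and Proposition 7, token $w$ traverses a double edge to a closed segment $w'$, and this is the only active loop at $w$ or $w'$. The two tokens therefore occupy $\{w,w'\}$ at all times, and no other meeting of $F$ touches that pair. This proves (a).

Now let $F$ be a consistent set inside $V$, and let $\xi$ be the set of $j$ for which $F$ touches $v_j$. Token $v_j$ follows $C_j$ if $j\in\xi$ and otherwise never moves. So $F$ consists of $C_\xi$ and some meetings that are free for $\xi$. Conversely, the loops $C_j$ are disjoint simple cycles, so $C_\xi$ is consistent. Adding free meetings changes the walk of no closed token. Thus the consistent sets inside $V$ are exactly these sets, and each determines its $\xi$.

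Summing prior probabilities over the outcomes of the free meetings gives $W(\xi)$. A meeting touches at most one loop $C_j$, and its status depends only on whether that $j$ lies in $\xi$. So $W$ factorizes over $j$, which proves (b).

To bound $Z$, put $\mu_v=\frac\beta n\int n_O(u)\,du\le2\beta$, where the integral is over the lifetime of a closed segment $v$. Given the segments, the expected number of loops with base $v$ and open interior is at most
$$\frac{\beta|v|}n(e^{\mu_v}-1)\le\frac{\beta|v|}n\,\mu_ve^{2\beta}.$$
Given such a loop, the expected degree of $v$ is at most $2+\beta|v|$. Hence whp $Z$ is bounded by a count whose conditional mean is at most a constant times
$$\int_0^t\frac{n_O(u)}n\cdot\frac1n\sum_{v\text{ alive at }u}\big(|v|+|v|^2\big)\,du .$$
The first factor has second moment at most $e^{-(t-u)}$, and the second has bounded second moment. By Cauchy–Schwarz the integral has bounded mean, so $Z=O_P(1)$. ∎

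### A.4 Proof of Theorem 3

Put $s=t-\ell$. Segments alive at $s$ are recent. On a component of $G_t$ with at most two vertices, $\pi_{F,s}$ is either always the identity or sometimes a transposition. In both cases cliques and blocks agree there. By Lemma 5(b) and Proposition 8(a), it remains to consider $V$.

Let $P_j$ consist of $v_j$ and the part of $C_j$ traversed by time $s$. It is a connected subgraph of $G_s$. The status of a meeting up to time $s$ depends on the event $\{j\in\xi\}$ only if that meeting touches $P_j$. By Proposition 8(b), the restrictions of $\pi_{F,s}$ to the components of $G_s$ in $V$ are therefore independent.

Call $v_j$ *spent* if $P_j=C_j$. A spent base is fixed by every $\pi_{F,s}$. So it suffices to show that each nontrivial component of $G_s$, with its spent bases removed, lies in one block.

For each $P_j$ that touches an edge of $G_s$, let $Q_j$ be its vertex set, without $v_j$ if $v_j$ is spent. The permutation $\pi_{C_j,s}$ acts on $Q_j$ as a single cycle. By Lemma 5(a), $Q_j$ lies in one block. Label every vertex of $P_j$ by this block, and label every other non-isolated vertex by its own block.

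Labels agree along the edges of each $P_j$. Any other edge $e$ of $G_s$ is free for some $\xi$. Let $x,y$ be the open tokens on its endpoints under $C_\xi$ at the time of $e$. Both $C_\xi$ and $C_\xi\cup\{e\}$ are consistent, and
$$\pi_{C_\xi\cup\{e\},s}=\pi_{C_\xi,s}\circ(x\ y).$$
By Lemma 5(a), $x$ and $y$ lie in the same block. An endpoint of $e$ on $P_j$ holds a token from $Q_j$, and any other endpoint holds its own token. So the endpoints of $e$ have the same label, and labels are constant on components. ∎

### A.5 Proof of Theorem 9

Run Peel. By Proposition 7, each recent unresolved segment has exactly two available routes. Two such segments have routes that first diverge at the same mixing event exactly when they form an active double edge. So these pairs can be recognized from the record. Such a pair occupies the same stretches of track in every consistent history.

All of $V$ is born no earlier than $t-2D$. From that time on, delete the stretches occupied by these pairs and by resolved segments. What remains is occupied by $V$, and its closed segments are $v_1,\dots,v_r$.

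Enumerate the $2^r$ choices of their routes, abandoning the computation if $2^r>n$. These choices correspond to the sets $\xi$. Each choice dictates the outcome of every remaining mixing event that involves a chosen route. The prior probability of those outcomes is $W(\xi)$, and normalizing gives $q_\xi$.

Given the choice, each identity moves from its last sighting along the stretches still unoccupied. By Proposition 8(b), two such identities that mix are exchanged independently with probability $\theta$. Let $\sigma^\xi$ be the final assignment when none of these exchanges occurs. Let $\tau_{\xi,i}$ transpose the identities that then take part in the $i$th such event. As in Lemma 5, the final assignment is
$$\sigma^\xi\,\tau_{\xi,m}^{b_m}\cdots\tau_{\xi,1}^{b_1},$$
with independent Bernoulli$(\theta)$ exponents. This gives (5.1). The same formula holds for the permutation representation on tuples of any fixed length, which gives the marginals. ∎

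### A.6 Proof of Theorem 10

Put $s=t-\ell$. Let $\Gamma$ be the graph of meetings up to time $s$ on the open segments alive at $s$. Let $L_1\ge L_2$ be its two largest component sizes. Every edge of $\Gamma$ is free for $\xi=\emptyset$. So on $V$, the graph $G_s$ consists of $\Gamma$ and at most $Z$ meetings at the bases. Section A.4 then gives, whp,
$$L_1\le K(s,t)\le L_1+Z(L_2+1)+2 .\tag{A.2}$$

Each identity contributes a vertex to $\Gamma$ independently with probability $e^{-\ell}$. Its age at time $s$ is $\min(x_i,s)$, with independent unit exponentials $x_i$. Given these *types*, vertices are adjacent independently with probability $1-\exp(-\beta\min(x_i,x_j,s)/n)$.

We use the following case of Bollobás et al. (2007, Theorems 3.1 and 3.6 and Section 6). Suppose that the counting measure of the types, divided by $n$, converges in probability to a finite nonzero measure $\nu$ on $(0,\infty)$. Let edges be independent with probabilities $\kappa_n(x_i,x_j)/n$. Suppose that $\kappa_n$ converges locally uniformly to a positive, continuous, integrable kernel $\kappa$, and that the expected number of edges divided by $n$ tends to $\frac12\iint\kappa\,d\nu\,d\nu$. Let $T$ be the integral operator of $\kappa$ on $L^2(\nu)$, and let $\varphi$ be the largest solution of $\varphi=1-e^{-T\varphi}$. Then $L_1/n\to\int\varphi\,d\nu$ and $L_2/n\to0$ in probability, and the first limit is positive exactly when $\|T\|>1$.

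Here the hypotheses hold with $\kappa=\beta\min(x,y)$ and $d\nu=e^{-\ell}e^{-x}dx$, by the law of large numbers and dominated convergence. With (A.2) and $Z=O_P(1)$, this gives the stated limit.

**The norm.** The function $f(x)=J_0(j_0e^{-x/2})$ increases from 0 to 1, with $f'(0)>0$ and $f'(\infty)=0$. Bessel's equation gives $f''=-\beta_ce^{-x}f$. Integrating twice,
$$Tf=(\beta e^{-\ell}/\beta_c)f .$$
Since $f$ is positive on $(0,\infty)$, the Schur test gives $\|T\|=\beta e^{-\ell}/\beta_c$.

**The subcritical case.** Suppose $\|T\|<1$. The function $T1=\beta e^{-\ell}(1-e^{-x})$ is at most a constant times $f$. So $\psi=\sum_{k\ge0}T^k1$ is bounded and continuous, with $\psi\geq 1$ and $T\psi=\psi-1$.

By the law of large numbers, $\frac\beta n\sum_j\min(x,x_j)\psi(x_j)\to T\psi(x)$ for each $x\in[0,\infty]$. Monotonicity in $x$ makes the convergence uniform. Put $m_{ij}=\beta\min(x_i,x_j)/n$. Then whp $\sum_jm_{ij}\psi(x_j)\le\psi(x_i)-\frac12$ for all $i$. For a small constant $\gamma>0$, it follows that
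$$\frac\gamma4+\sum_jm_{ij}\big(e^{\gamma\psi(x_j)}-1\big)\le\gamma\psi(x_i).$$
Given the types, the component size of $i$ is dominated by the total size $Y_i$ of a Poisson branching process with mean matrix $(m_{ij})$. Induction on the number of generations gives $\mathbb Ee^{\gamma Y_i/4}\le e^{\gamma\psi(x_i)}=O(1)$. A union bound yields $L_1=O(\log n)$ whp, and (A.2) completes the proof. ∎

### A.7 Proof of Theorem 11(a)

Take $J=[s_0-\log^3n,s_0+\log^3n]$ and $\delta=\varepsilon/20$. Condition on segments satisfying Lemma 12. A transposition either *merges* two cycles of a permutation or *cuts* one in two. We compare these operations with graph components, as is standard for random transpositions (Berestycki and Durrett, 2006).

**Lemma 13.** *If $\beta\le(1-\varepsilon)\frac e2\log_2n$, then whp:*

*(a) no set of $a\le1/\delta$ segments spans more than $a$ meetings in $J$;*

*(b) for every connected set $F$ of meetings in $J$ with $a\ge1/\delta$ vertices, $\pi_F$ moves more than $\delta a$ tokens.*

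*Proof.* For each $a\le1/\delta$, the expected number of violations of (a) is at most $N^a(a^2\beta|J|/n)^{a+1}=o(1)$.

Suppose that $F$ violates (b), and let $A$ be its vertex set. Put $k=\lceil1/\delta\rceil$. Call a cut *small* if it creates a cycle of length at most $k$. We claim that
$$|F|\ge3a/2\qquad\text{and}\qquad F\text{ makes at least }(1-3\delta)a\text{ small cuts}.\tag{A.3}$$

Start with the partition of $A$ into cycles of $\pi_F$, which has at least $(1-\delta)a$ parts. Undo the meetings of $F$ in reverse order, fusing the parts that contain the endpoints of each. Every cycle of the current permutation stays inside a part. So a meeting that fuses two distinct parts is, in forward time, a cut that creates one cycle in each of them.

The process ends with one part, so there are at least $(1-2\delta)a$ fusions. At most $a/k$ of them involve two parts larger than $k$, because each such fusion lowers the nonincreasing quantity $\sum_P\min(|P|,k)\le a$ by $k$. The remaining fusions are small cuts.

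In forward time, each meeting that connects two components of the earlier meetings is a merge, and there are $a-1$ of these. Thus $|F|\ge a-1+(1-2\delta)a\ge3a/2$, which proves (A.3).

**Small sets.** Let $a\le n/\log^{30}n$. The number of meetings in $J$ within a given set of $a$ segments is Poisson with mean at most $\beta|J|a^2/(2n)$. The probability that some such set spans at least $3a/2$ meetings is therefore at most
$$\Big(\frac{eN}a\Big)^a\Big(\frac{\beta|J|a}n\Big)^{3a/2}\le(\log n)^{-a}.$$
The sum over $a$ tends to zero.

**Large sets.** Let $a>n/\log^{30}n$. There are $n^{o(a)}$ choices of $A$, so it suffices to bound the probability for a fixed $A$ by $n^{-\Omega(a)}$.

Let $M$ be the number of meetings within $A$ during $J$. By Lemma 12(b), it is Poisson with mean at most
$$\frac\beta{2n}\int_Ja(u)^2\,du\le(1-\varepsilon+o(1))\,a\log_2n .$$
Call such a meeting *thin* if $a(u)\le n^{1-\delta}$ at its time $u$. The number of thin meetings is Poisson with mean at most $\beta|J|n^{1-2\delta}\le an^{-\delta}$. So, except with probability $n^{-\Omega(a)}$, we have $M\le(1-\varepsilon/2)a\log_2n$ and at most $\delta a$ meetings are thin.

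Condition on meeting times with these two properties. The endpoints are then independent uniform pairs among the members of $A$ alive at those times. By (A.3), a violating set makes at least $m=\lceil(1-4\delta)a\rceil$ small cuts at meetings that are not thin.

Fix the subset of meeting times that forms $F$, and fix $m$ of its times that are not thin. A transposition $(x\ y)$ is a small cut of $\pi$ only if $y=\pi^{\pm i}(x)$ for some $1\le i\le k$. Given the earlier endpoints, each of the $m$ chosen meetings is therefore a small cut with probability at most $2k/(a(u)-1)\le4kn^{\delta-1}$. A union bound gives
$$2^M\binom Mm\big(4kn^{\delta-1}\big)^m\le n^{(1-\varepsilon/2)a-(1-5\delta)a+o(a)}=n^{-\varepsilon a/4+o(a)} .\qquad∎$$

We now prove the theorem on the event of Lemma 13, which does not depend on $t$. Let $t\ge s_0+\log^3n$. Let a consistent set $F$ touch a segment $v$ that is alive at a time $u$ within distance $D$ of $I$.

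For $i\ge1$, let $F_i$ be the component of $v$ among the meetings of $F$ in $[u-iD,u+iD]$, and let $A_i$ be its vertex set. For $i=O(\log n)$ these intervals lie in $J$. Each $w\in A_i$ lives entirely within the next interval, and so is closed. Its token follows the same walk under $F_{i+1}$ as under $F$. Hence $\pi_{F_{i+1}}$ fixes $A_i$ pointwise.

Since $|A_i|\le N$, some $i=O(\log n)$ satisfies $|A_{i+1}\setminus A_i|\le\delta|A_{i+1}|$. Lemma 13(b) forces $a=|A_{i+1}|<1/\delta$, and hence $A_{i+1}=A_i$. So $F_{i+1}$ is the whole component of $v$ in $F$, and its product is the identity. It makes at least $a-1$ merges and equally many cuts. Lemma 13(a) gives $2(a-1)\le|F_{i+1}|\le a$, so the component is a double edge.

By Lemma 13(a), distinct double edges in $J$ are vertex-disjoint. If $v$ is alive during $I$, the argument applies both to $v$ and to its partner, for every consistent $F$. So the component of $v$ in $G_t$ has at most two vertices. Lemma 5(b) gives $K(s,t)\le2$ for all $s\in I$. ∎

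### A.8 Proof of Theorem 11(b)

We will find a set $F$ of meetings in $I$ such that $\pi_F$ is the identity and $\pi_{F,s}$ has a cycle longer than $\eta n$ for some $s\in I$. For every $t\geq s$, the part of $F$ up to time $t$ is then consistent. By Lemma 5(a), the long cycle lies in a block of $h_{s|t}$, and hence in a clique.

The existence of $F$ depends only on the segment graph and is preserved by adding meetings. So we may assume $\theta=1/2$ and $\beta=(1+\varepsilon)\frac e2\log_2n$. Put $L=5/\varepsilon$.

**Many histories agree with the truth.** Condition on $\sigma_{s_0}$ and on the times and tracks of the $M$ mixing events and $Q$ observations in $I$. Whp $M=\Theta(n\log n)$ and $Q\le2nL$. The history on $I$ is a uniform element $z\in\{0,1\}^M$.

Any $z$ divides the trajectories in $I$ into $n+Q$ *pieces*. A piece starts on a track at time $s_0$ or at an observation. It ends at the next observation on its trajectory, or on a track at time $s_0+L$. Two histories that match starts to ends in the same way produce the same observations and the same final assignment.

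Call a piece *long* if it lasts more than one time unit, and *short* otherwise. Define the *code* of $z$ to consist of:

1. the set of starts of long pieces;
2. the end of each long piece;
3. the outcomes, in time order, of all mixing events except those between two long pieces.

The code determines the matching. To decode it, sweep forward in time, recording which tracks carry long pieces and which short piece is on each other track. An event between two long pieces leaves this information unchanged, whatever its outcome. At any other mixing event we read the next outcome. At an observation, item 1 gives the type of the new piece. This finds the ends of all short pieces, and item 2 gives the rest.

For the true history, the number of long pieces is a sum of $n$ independent, identically distributed terms of mean $L/e$. At each time in $[s_0+1,s_0+L-1]$, each identity is on a long piece independently with probability $2/e$. Given the pieces, the number of meetings between long ones is Poisson. So whp the truth is *typical*, meaning that it has at most $(1+o(1))nL/e$ long pieces and at least
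$$(1-o(1))\,\frac{\beta n}2\Big(\frac2e\Big)^2(L-2)=(1-o(1))\,\frac{(1+\varepsilon)(L-2)}e\,n\log_2n$$
events between long pieces, for a suitable deterministic choice of the $o(1)$ terms.

Item 1 has at most $2^{n+Q}$ values, and each end in item 2 has at most $n+Q$ values. Since $(1+\varepsilon)(L-2)-L=3-2\varepsilon\ge1$, typical histories have at most
$$2^M\,n^{-(1/e-o(1))n}\le2^Mn^{-n/3}$$
distinct codes. The probability that the truth is typical and shares its code with fewer than $n^{n/4}$ histories is therefore at most $n^{-n/12}$.

For a small constant $\gamma=\gamma(\varepsilon)>0$, a Hamming ball of radius $\gamma M$ has fewer than $n^{n/4}$ points. So whp some history has the same code as the truth and differs from it on a set $F$ with $|F|>\gamma M$. It produces the same observations and final assignment, so $\pi_F$ is the identity. Exactly half of the meetings in $F$ are therefore cuts.

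**Many cuts force a long cycle.** This step adapts an idea of Berestycki (2011) so that it holds for all subsets at once. Drop the earlier conditioning. Given only $M$, the meetings in $I$ are independent uniform pairs of identities. Apply any fixed subset of them in order, as transpositions of identities. At a step where all cycles have length at most $\eta n$, the conditional probability of a cut is at most $\eta$.

Take a union bound over the subset and over the positions of these cuts. The probability that some subset makes at least $\gamma M/2$ cuts at such steps is at most $4^M\eta^{\gamma M/2}$. This tends to zero for a small enough constant $\eta>0$.

Hence whp the set $F$ makes some cut at a moment when a cycle longer than $\eta n$ is present. A time just before that cut is the required $s\in I$. ∎
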